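\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\GAP}{\mathtt{GAP}}
\newcommand{\SV}{\mathtt{SV}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ASP}{(A$_{\text{SP}}$)}

\begin{document}

\title{The Worst-Case Cost of Latin Hypercube Sampling\\ in Sequential Procedures for Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Sequential sampling for stochastic programs is known to stop in finite time under Latin Hypercube Sampling (LHS), as it does under independent (IID) sampling and Antithetic Variates (AV). This paper shows that the stopping times can nevertheless be far apart. For a given initial sample size $n_1$ and number $d$ of random parameters, it constructs a monotone two-stage stochastic linear program of polynomial size. Given the optimal solution of this program, the IID and AV procedures stop at once with high probability, while the LHS procedure cannot stop before its sample size reaches order $dn_1^2/\ln(dn_1)$. The paper then determines exactly how large the LHS bias of the optimal value can be, given the IID bias and the range of the costs. This shows that the example is extremal, up to the logarithm, among problems with equally small IID bias. Finally, for bounded problems and equal sample sizes $N$, the worst ratio of the expected uniform errors of LHS and IID is shown to be of order $\min\{N,d/\ln(1+d)\}$. When $d^3=o(N)$, it is asymptotic to $N$ divided by the expected matching number of a random hypergraph. The same bounds hold in the convex order.
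\end{abstract}

\section{Introduction}

This paper concerns the stochastic program
\begin{equation}
z^*=\min_{x\in X}F(x),\qquad F(x)=\E f(x,\tilde\xi), \tag{SP}
\end{equation}
where $\tilde\xi$ has $d$ independent components. A Sample Average Approximation (SAA) replaces $F$ by an average over finitely many observations. A sequential sampling procedure solves SAAs of growing size to estimate the optimality gaps of candidate solutions, and it stops when an estimate is small.

\citet{PSB} proved that the procedure of \citet{BM11} retains finite stopping and asymptotic validity when IID sampling is replaced by AV or LHS. Their first theorem for LHS covers costs that are monotone in each random parameter. For such costs LHS is no worse than IID at each fixed $x$, both in variance and in moment generating function. In computations LHS also reduces the bias of the SAA optimal value, which enters directly into the stopping rule.

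It is therefore natural to ask whether finite stopping can be improved to a guarantee that LHS stops about as soon as IID, at least for monotone two-stage linear programs. We show that it cannot, and we determine what guarantees are available instead. The obstacle is that an SAA optimizes over many solutions at once. A feasible region can be rich enough to fit every Latin hypercube, yet too poor to fit a typical independent sample.

\subsection{Related Literature}

For a single integrand, the LHS variance is at most $N/(N-1)$ times the IID variance at sample size $N$, in any dimension \citep{Owen}. Monotonicity removes this factor \citep{MBC} and gives a comparison of moment generating functions \citep{DH}. \citet{HdM} transfers pointwise convergence rates to the SAA for a fixed problem. Bias reduction by LHS is documented by \citet{LSW} and \citet{FLT}, and the latter also compute it for a newsvendor problem. On the negative side, \citet{DDG} give lower bounds on the star discrepancy of LHS, and \citet{DG} show that LHS lacks a certain negative dependence property. Both works concern test sets built from boxes.

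The closest general comparison we know is due to \citet{MP}. It applies to stratified sampling, which is the case $d=1$. It compares the tails of Banach-space-valued sums with their IID counterparts up to an unspecified constant, and their $L_2$ norms up to the constant $12$. We are not aware of an earlier sharp comparison of this generality for $d\ge2$.

Several of our tools have precedents. Solutions that memorize a sample appear in lower bounds for empirical risk minimization \citep{Feldman}. Proving convex comparisons through conditional expectations goes back to \citet[Theorem 4]{Hoeffding}. The constant $e/(e-1)$ that arises for $d=1$ is familiar as the correlation gap \citep{ADSY}. Our estimate of the matching number for large $d$ follows the method of \citet{Frieze}.

\subsection{Contributions}

The first contribution is an example (Theorem~\ref{thm:ex} and Corollary~\ref{cor:stop}). It is a two-stage linear program with fixed recourse and random right-hand sides, to which the first theorem of \citet{PSB} applies. On it, LHS needs almost quadratically more observations to stop than IID or AV, even when $d=1$. The program depends on the initial sample size, so there is no conflict with asymptotic results for a fixed problem.

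The second contribution is the exact trade-off between the bias of LHS with $N$ observations and that of IID with $m\le N$ observations, for costs of a given range (Theorem~\ref{thm:bias}). It implies that, for candidates with a small expected IID gap estimate, the example cannot be improved by more than a logarithmic factor. In a high-confidence regime even its leading constant is optimal.

The third contribution is a comparison that does not involve the range of the costs and covers all convex Lipschitz functionals of the SAA error (Theorem~\ref{thm:cx}). We find the optimal constant up to an absolute factor for all $d$ and all $m\le N$. For $m=N$ and $d^3=o(N)$ we find it asymptotically. It tends to $1.581\ldots$ for $d=1$ and to $1.838\ldots$ for $d=2$, and it is asymptotic to $d/(2\ln d)$ as $d\to\infty$. Thus the dimension-free variance bound has no dimension-free counterpart for optimization.

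\subsection{Organization}

Section~\ref{sec:back} recalls the sequential procedure, and Section~\ref{sec:ex} constructs the example. Section~\ref{sec:the} proves the two comparison theorems. Section~\ref{sec:num} evaluates the example at published parameter values, and Section~\ref{sec:con} concludes.

\section{Background on Sequential Sampling}\label{sec:back}

\subsection{Problem Class and Sampling Methods}

We use the assumptions of \citet{PSB}, denoted \ASP: the set $X$ is nonempty and compact, $f$ is bounded, $f(\cdot,\tilde\xi)$ is continuous with probability one (w.p.1), and the components of $\tilde\xi$ are independent and generated by inverse transform. We identify an observation with the point of $[0,1)^d$ that generates it. A problem is \emph{monotone} if each $f(x,\cdot)$ is monotone in every component. As \citet{PSB} explain, this implies their additional assumption (A2) for LHS.

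Write $[N]=\{1,\dots,N\}$, and call the intervals $[(i-1)/N,i/N)$, $i\in[N]$, the \emph{$N$-strata}. An LHS sample $L=(L^1,\dots,L^N)$ is given by
\begin{equation}\label{eq:lhs}
L^i_j=\big(\pi_j(i)-V_{ij}\big)/N,
\end{equation}
where the permutations $\pi_j$ of $[N]$ and the offsets $V_{ij}\in(0,1]$ are independent and uniform. An AV sample of size $n$ consists of $n/2$ IID points $U$ together with their reflections $\mathbf 1-U$. The subscript $s\in\{\cI,\cA,\cL\}$ indicates IID, AV, or LHS.

Two points \emph{collide at level $N$} if they lie in the same $N$-stratum in at least one coordinate. The probability that $\ell$ IID points have no such collision is $\beta_{\ell,N}=\prod_{i=0}^{\ell-1}(1-i/N)^d$. It satisfies
\begin{equation}\label{eq:beta}
\exp\Big(-\frac{d\ell(\ell-1)}{2(N-\ell)}\Big)\le\beta_{\ell,N}\le\exp\Big(-\frac{d\ell(\ell-1)}{2N}\Big),
\end{equation}
where the lower bound requires $\ell<N$.

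\subsection{Solution Quality Assessment and the Stopping Rule}

Let $F_{s,n}$ be the SAA objective formed from $n$ observations, and let $x^*_{s,n}$ be any minimizer. The Single Replication Procedure (SRP) of \citet{BM06} estimates the optimality gap $\cG_x=F(x)-z^*$ by
\[
\GAP^S_{s,n}(x)=F_{s,n}(x)-F_{s,n}(x^*_{s,n}).
\]
Its variance estimate $\SV^S_{s,n}(x)$ is the sample variance of the differences $f(x,\tilde\xi^i)-f(x^*_{s,n},\tilde\xi^i)$, which for AV are first averaged within pairs. The Averaged Two-Replication Procedure (A2RP) averages each of these estimates over two independent samples of size $n/2$. With the \emph{bias} defined as $b_{s,n}=z^*-\E\min_XF_{s,n}$, we have
\begin{equation}\label{eq:bias}
\E\,\GAP^S_{s,n}(x)=\cG_x+b_{s,n}.
\end{equation}

At iteration $k$, the sequential procedure receives a candidate $x_k$ and draws a fresh sample of size $n_k$, independent of $x_k$. For given $h',\varepsilon'>0$, it stops at
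\begin{equation}\label{eq:T}
T=\inf\big\{k\ge1:\ \GAP_{n_k}(x_k)\le h'\sqrt{\SV_{n_k}(x_k)}+\varepsilon'\big\}.
\end{equation}
The sizes $n_k$ are nondecreasing, and we set $n_\infty=\infty$. For monotone problems, \citet{PSB} allow $n_k$ to grow as slowly as $\ln^2k$.

\section{A Linear Program on Which LHS Stops Late}\label{sec:ex}

\subsection{Construction}

Fix integers $d\ge1$ and $2\le m\le n$, and reals $\delta\in(0,1)$ and $\gamma>0$. Set
\begin{equation}\label{eq:par}
\bar N=\Big\lfloor\frac{dm(m-1)}{2\ln(2dm^2/\delta)}\Big\rfloor,\qquad
G=\Big\lceil\frac{10^5dm^2}{\delta}\Big\rceil,\qquad
\eta=\frac1{2n},\qquad \Lambda=\frac\gamma\eta,
\end{equation}
and suppose $\bar N\ge2$. Note that $\bar N\le dm^2\le10^{-5}G$.

Cut $[0,1)$ at every multiple of $1/G$ and at every multiple of $1/N$, $N\in[\bar N]$. This yields consecutive intervals $E_1,\dots,E_R$ of length at most $1/G$, with $R\le G+\bar N^2$. The independent components $\tilde\xi_j$ take the value $g\in[R]$ with probability equal to the length of $E_g$.

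The first-stage vector $x=(t,v)\ge0$ has entries $t_N$ and $v_{Njg}$, for $N\in[\bar N]$, $j\in[d]$, and $g\in[R]$. The polytope $X$ is given by
\begin{equation}\label{eq:X}
|t|:=\sum_Nt_N\le1,\qquad
\sum_{g:\,E_g\subseteq I}v_{Njg}\le t_N\quad\text{for all $N$, $j$, and $N$-strata $I$.}
\end{equation}
One may think of $t_N$ as the amount bought of a contract that allows one reservation in each $N$-stratum of each coordinate. The cost is $f(x,\xi)=\Lambda\big((1-\eta)|t|+Q(x,\xi)\big)$, where
\begin{equation}\label{eq:Q}
\begin{aligned}
Q(x,\xi)=\min_{u,y\ge0}\ &\sum_{j,g}g^2u_{jg}-\sum_Ny_N\\
\text{s.t. }&\sum_gu_{jg}=1,\qquad \sum_gg\,u_{jg}\ge\xi_j,\\
&y_{Njg}\le v_{Njg},\qquad \sum_Ny_{Njg}\le u_{jg},\qquad y_N\le\sum_gy_{Njg}.
\end{aligned}
\end{equation}
Each constraint is imposed for all values of its free indices. The recourse is fixed, only $d$ right-hand sides are random, and the numbers of variables and constraints are polynomial in $d$, $m$, and $1/\delta$.

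\begin{thm}\label{thm:ex}
The program \eqref{eq:X}--\eqref{eq:Q} satisfies \ASP, is monotone, and has the unique optimal solution $x^*=0$. Moreover:
\begin{enumerate}
\item[(i)] Every sample gives $\GAP^S(x^*)\le\gamma$. If a sample has at most $n$ observations, and $m$ specified ones are IID, then $x^*$ is the unique SAA solution with probability at least $1-\delta$.
\item[(ii)] For $2\le N\le\bar N$, we have $\GAP^S_{\cL,N}(x^*)=\gamma$ and $\SV^S_{\cL,N}(x^*)=0$, w.p.1.
\item[(iii)] For $2\le N\le\bar N$ and any fixed $x=(t,v)\in X$, with probability at least $1-e^{-2N}$,
\[
\GAP^S_{\cL,N}(x)\ge\gamma+\Lambda|t|/2\qquad\text{and}\qquad\SV^S_{\cL,N}(x)\le\Lambda^2|t|^2/2.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Step 1 solves the second stage. Steps 2 and 3 treat IID and LHS observations, respectively.

\medskip\noindent\textbf{\underline{Step 1.}}
Let $\phi(x,\xi)=\sum_N\min_jv_{Nj\xi_j}$, which lies in $[0,|t|]$. We claim that $Q(x,\xi)=\|\xi\|_2^2-\phi(x,\xi)$. This value is attained by setting $u_{j\xi_j}=1$ and $y_N=y_{Nj\xi_j}=\min_{j'}v_{Nj'\xi_{j'}}$, with all other variables zero. Conversely, every feasible point satisfies
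\[
\sum_gg^2u_{jg}=\xi_j^2+2\xi_j\sum_g(g-\xi_j)u_{jg}+\sum_g(g-\xi_j)^2u_{jg}\ge\xi_j^2+\sum_{g\ne\xi_j}u_{jg}.
\]
It also satisfies $y_N\le\min_jv_{Nj\xi_j}+\sum_j\sum_{g\ne\xi_j}y_{Njg}$, and hence $\sum_Ny_N\le\phi(x,\xi)+\sum_j\sum_{g\ne\xi_j}u_{jg}$. The claim follows. Consequently,
\begin{equation}\label{eq:diff}
f(x,\xi)-f(0,\xi)=\Lambda\big((1-\eta)|t|-\phi(x,\xi)\big)\ge-\gamma.
\end{equation}

The formula for $Q$ gives \ASP. It also gives monotonicity, since raising $\xi_j$ by one adds at least $3$ to $\|\xi\|_2^2$ and changes $\phi$ by at most $1$. Next, let $\chi(x,\xi_1)=\sum_Nv_{N1\xi_1}$. Then
\begin{equation}\label{eq:chi}
\phi(x,\xi)\le\chi(x,\xi_1)\le|t|,\qquad \E\chi(x,\tilde\xi_1)\le\frac1G\sum_NNt_N\le10^{-5}|t|.
\end{equation}
Since $\eta\le1/4$, we get $F(x)>F(0)$ whenever $|t|>0$. If $|t|=0$, then $x=0$.

\medskip\noindent\textbf{\underline{Step 2.}}
The first assertion of (i) follows from \eqref{eq:diff}. For the second, consider the $m$ IID observations. By \eqref{eq:beta} and \eqref{eq:par}, the probability that they are collision-free at some level $N\le\bar N$ is at most
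\[
\bar N\exp\Big(-\frac{dm(m-1)}{2\bar N}\Big)\le\frac{\bar N\delta}{2dm^2}\le\frac\delta2.
\]
The probability that two of them share an interval $E_g$ in some coordinate is at most $dm^2/(2G)\le\delta/2$.

Suppose neither event occurs. For each $N\in[\bar N]$, there are then two observations whose values in some coordinate are different but belong to one $N$-stratum. By \eqref{eq:X}, their two terms $\min_jv_{Nj\xi_j}$ sum to at most $t_N$. Every other observation contributes at most $t_N$. So the sample mean of $\phi(x,\cdot)$ is at most $(1-1/n)|t|$, and the sample mean of \eqref{eq:diff} is at least $\gamma|t|$, for all $x\in X$. This proves (i).

\medskip\noindent\textbf{\underline{Step 3.}}
Take an LHS sample of size $N\le\bar N$. Set $t_N=1$, set $v_{Njg}=1$ whenever $g$ is observed in coordinate $j$, and set all other entries to zero. This point is feasible because each stratum contains exactly one observation. It gives equality in \eqref{eq:diff} at every observation. Therefore every SAA solution gives equality at every observation, which proves (ii).

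For (iii) we may assume $|t|>0$. When listed by stratum, the first coordinates of the sample are independent. By \eqref{eq:chi}, the sum of $\chi/|t|$ over the sample is a sum of independent $[0,1]$-valued variables, and its mean is at most $10^{-5}N$. By the Chernoff bound, it exceeds $N/4$ with probability at most $(4e\cdot10^{-5})^{N/4}\le e^{-2N}$. Otherwise the sample mean $\bar\phi$ of $\phi(x,\cdot)$ is at most $|t|/4$, and
\[
\GAP^S_{\cL,N}(x)=\gamma+\Lambda\big((1-\eta)|t|-\bar\phi\big)\ge\gamma+\Lambda|t|/2.
\]
Finally, $\SV^S_{\cL,N}(x)$ is the sample variance of $\Lambda\phi\in[0,\Lambda|t|]$. It is thus at most $\frac{N}{N-1}\Lambda^2|t|^2/4\le\Lambda^2|t|^2/2$.
\end{proof}

The term $\|\xi\|_2^2$ makes the problem monotone but cancels from both estimators. This is why monotonicity does not protect the stopping rule.

\subsection{Consequences for the Sequential Procedure}

\begin{cor}\label{cor:stop}
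Let the sizes $n_k$ be multiples of four, with $n_1\ge8$. Take $n=n_1$, $m=n_1/4$, and $\gamma>\varepsilon'$ in \eqref{eq:par}, and suppose $\bar N\ge2$. The following hold for both SRP and A2RP.
\begin{enumerate}
\item[(i)] If $x_1=x^*$, the IID and AV procedures have $\p{T=1}\ge1-2\delta$. If $x_1$ solves an independent IID SAA of size $n_1$, they have $\p{T=1}\ge1-3\delta$.
\item[(ii)] If $x_k=x^*$ for all $k$, the LHS procedure has $n_T>\bar N$, w.p.1.
\item[(iii)] If $h'\le1/\sqrt2$, the LHS procedure has $\p{n_T\le\bar N}\le2\sum_ke^{-n_k}$ for any candidates such that $x_k$ is independent of the sample that assesses it.
\end{enumerate}
\end{cor}

\begin{proof}
The first iteration solves at most two SAAs. Under IID or AV, each has at most $n_1$ observations, of which $n_1/4$ specified ones are IID. Part (i) therefore follows from Theorem~\ref{thm:ex}(i). Part (ii) follows from Theorem~\ref{thm:ex}(ii) and \eqref{eq:T}.

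For (iii), fix $k$ with $n_k\le\bar N$ and condition on $x_k$. The bounds in Theorem~\ref{thm:ex}(iii) are preserved by averaging, so they hold for either procedure with probability at least $1-2e^{-n_k}$. They imply $\GAP\ge h'\sqrt{\SV}+\gamma$, which rules out stopping. Summing over $k$ completes the proof.
\end{proof}

For fixed $\delta$, the threshold $\bar N$ is of order $dn_1^2/\ln(dn_1)$.

\section{Theoretical Analysis of the Worst Case}\label{sec:the}

We now determine how unfavorable a problem can be for LHS. Throughout this section, $1\le m\le N$, $N\ge2$, and collisions are at level $N$.

\subsection{Preliminaries}\label{ssec:pre}

Let $\nu$ be the size of a largest collision-free subset of $m$ IID points. The strata of these points form an array $C\in[N]^{m\times d}$ with independent uniform entries. Thus $\nu$ is the matching number of the random $d$-partite hypergraph whose edges are the rows of $C$. Note that $\p{\nu=m}=\beta_{m,N}$.

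Let $\lambda$ be the uniform distribution on $[0,1)^d$, and let $P_L$ and $P_Y$ be the empirical distributions of samples $L$ and $Y$. The \emph{pattern} of a vector in $[N]^d$ is the partition of $[d]$ into sets of positions with equal entries. Let $\Pi$ be the law of the pattern of a uniform vector.

A \emph{labeling} $(J,K)$ consists of an array $J_{ij}=\psi_j(C_{ij})$ and a set $K\subseteq[m]$ such that the rows of $J$ indexed by $K$ are constant and pairwise distinct. Here each $\psi_j$ is a permutation of $[N]$. The $\psi_j$ and $K$ may depend on $C$ and on additional randomness. We call the entries of $C$ \emph{symbols} and those of $J$ \emph{labels}.

\begin{lem}\label{lem:couple}
For any labeling, there are an LHS sample $L$ of size $N$, independent of $(J,K)$, and an IID sample $Y=(Y^1,\dots,Y^m)$ with the following properties, conditionally on $(L,J,K)$.
\begin{enumerate}
\item[(i)] If $i\in K$, then $Y^i$ has law $P_L$.
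\item[(ii)] If $i\notin K$, then $Y^i$ has a law $\lambda^L_\sigma$ that depends only on $L$ and on the pattern $\sigma$ of row $i$ of $J$. These laws satisfy $\sum_\sigma\Pi(\sigma)\lambda^L_\sigma=\lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
Draw $L$ as in \eqref{eq:lhs} and a uniform permutation $\tau$ of $[N]$, independently of each other and of everything else. Put $Y^i_j=(\pi_j(\tau(J_{ij}))-W_{ij})/N$. Here $W_{ij}=V_{\tau(J_{ij}),j}$ if $i\in K$, and $W_{ij}$ is a fresh uniform offset otherwise.

The permutations $\pi_j\circ\tau\circ\psi_j$ are jointly independent of $C$. So the strata of $Y$ are independent and uniform. Given all variables other than the offsets, the $W_{ij}$ are distinct members of an independent uniform family. Hence $Y$ is IID.

Given $(L,J,K)$, the vector $(\tau(J_{ij}))_{j\in[d]}$ is uniform among vectors with the pattern of row $i$. This gives (i) and the first assertion of (ii). If the pattern is drawn from $\Pi$, the vector is uniform on $[N]^d$, which gives the second assertion.
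\end{proof}

Both lower bounds below use the following \emph{memorizing problem}. Let $0<b<\omega$, let $G$ now be a large multiple of $N$, and let $\tilde\xi$ be uniform on $[G]^d$. The finite set $X$ consists of a solution $0$ and of all sets $H\subseteq[G]^d$ that can occur as an LHS sample of size $N$. The costs are
\begin{equation}\label{eq:mem}
f(0,\xi)=0,\qquad f(H,\xi)=\omega-b-\omega\mathbf 1\{\xi\in H\}.
\end{equation}
Each $H$ has probability $N/G^d$, which tends to zero as $G\to\infty$. An LHS sample of size $N$ equals some $H$. Every collision-free set extends to some $H$. So, for an IID sample, $\max_HP_Y(H)=\nu/m$ unless two observations coincide in $[G]^d$, and the probability of this also tends to zero.

\subsection{The Exact Trade-off between the Biases}

For a fixed optimal solution $x^*$, say that a problem has \emph{range at most $\omega$} if, for each $y\in X$, the function $D_y=f(x^*,\cdot)-f(y,\cdot)$ satisfies $\sup D_y-\inf D_y\le\omega$. Under \ASP, some finite $\omega$ has this property.

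\begin{thm}\label{thm:bias}
Suppose \ASP\ holds and the problem has range at most $\omega$. Then
\begin{equation}\label{eq:front}
b_{\cI,m}\ge\E\big[b_{\cL,N}-\omega(1-\nu/m)\big]^+.
\end{equation}
For every $b\in(0,\omega)$, there are monotone problems of range at most $\omega$ with $b_{\cL,N}=b$ for which the two sides are arbitrarily close. In particular, every problem satisfying \ASP\ obeys
\begin{equation}\label{eq:mult}
b_{\cL,N}\le b_{\cI,m}/\beta_{m,N},
\end{equation}
and the factor $1/\beta_{m,N}$ is the best possible.
\end{thm}

\begin{proof}
Let $K$ be a largest collision-free set of rows of $C$. Choose the $\psi_j$ so that these rows become constant, and apply Lemma~\ref{lem:couple}. Condition on $(L,J,K)$. Let $y$ solve the LHS SAA, and let $\Gamma=\GAP^S_{\cL,N}(x^*)$, which is the mean of $D_y$ over $L$. Then $D_y\ge\Gamma-\omega$ everywhere. So $D_y(Y^i)$ has conditional mean $\Gamma$ for $i\in K$, and at least $\Gamma-\omega$ for $i\notin K$.

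The estimate $\GAP^S_{\cI,m}(x^*)$ is nonnegative and is at least the mean of $D_y$ over $Y$. Therefore
\[
\E\big[\GAP^S_{\cI,m}(x^*)\,\big|\,L,J,K\big]\ge\big[\Gamma-\omega(1-|K|/m)\big]^+.
\]
The size $|K|$ has the law of $\nu$ and is independent of $\Gamma$. Jensen's inequality and \eqref{eq:bias} now give \eqref{eq:front}.

For sharpness, use \eqref{eq:mem}. For large $G$, the solution $0$ is optimal, the range is at most $\omega$, and $b_{\cL,N}=b$. Moreover, $b_{\cI,m}=\E[b-\omega(1-\max_HP_Y(H))]^+$, which converges to the right side of \eqref{eq:front}. Adding $\omega\sum_j\xi_j$ to all costs makes the problem monotone and changes neither the range nor the biases.

Keeping only the event $\{\nu=m\}$ in \eqref{eq:front} gives \eqref{eq:mult}. When $b<\omega/m$ no other event contributes, so the factor is sharp.
\end{proof}

\begin{cor}\label{cor:up}
Suppose \ASP\ holds, $x_k=x$ for all $k$, and $\E\,\GAP^S_{\cI,m}(x)\le\delta\varepsilon'$ for some $\delta\in(0,1/2)$. Let
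\[
N_0=m+\frac{dm^2}{2\ln(1/(2\delta))}.
\]
Under LHS, the inequality in \eqref{eq:T} holds with probability at least $1/2$ at each iteration with $n_k\ge N_0$ for SRP, or $n_k\ge2N_0$ for A2RP.
\end{cor}

\begin{proof}
For $N\ge N_0$, \eqref{eq:beta} gives $\beta_{m,N}\ge2\delta$. By \eqref{eq:bias} and \eqref{eq:mult}, $\E\,\GAP^S_{\cL,N}(x)\le\varepsilon'/2$. Markov's inequality completes the proof.
\end{proof}

To compare this with the example, apply Theorem~\ref{thm:ex} with $n=m$, with $\gamma=2\varepsilon'$, and with $\delta/2$ in place of $\delta$. The hypothesis of Corollary~\ref{cor:up} then holds at $x^*$. Yet SRP with LHS cannot stop at any size up to
\[
\frac{dm(m-1)}{2\ln(4dm^2/\delta)}.
\]
For fixed $\delta$, this differs from $N_0$ by a factor $O(\ln(dm))$. If $m\to\infty$ and $\ln(dm)\ll\ln(1/\delta)\ll dm$, both thresholds are asymptotic to $dm^2/(2\ln(1/\delta))$.

\subsection{The Optimal Comparison of SAA Errors}

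The factor in \eqref{eq:mult} can be exponentially large because the bias may be zero until the sampling error crosses a threshold. We next compare the errors themselves. Let $e_{s,n}=F_{s,n}-F$, an element of the space of continuous functions on $X$ with the supremum norm. Define $\kappa(m,N,d)$ as the infimum of all $\kappa\ge0$ such that
\begin{equation}\label{eq:cx}
\E\,\Psi(e_{\cL,N})\le\E\,\Psi(\kappa\,e_{\cI,m})
\end{equation}
for all problems satisfying \ASP\ with $d$ random parameters and all convex Lipschitz $\Psi$.

Two choices of $\Psi$ are of particular interest. The choice $\Psi(e)=\|e\|_\infty$ measures the uniform convergence on which the finite stopping proof of \citet{PSB} rests. With $\Psi(e)=(F+e)(x)-\min_X(F+e)$, inequality \eqref{eq:cx} says that the expected LHS gap estimate is at most the expected IID estimate for the costs $F+\kappa(f-F)$. These costs have the same true objective, with the noise multiplied by $\kappa$.

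\begin{thm}\label{thm:cx}
Let $1\le m\le N$, $N\ge2$, and $r=dm/N$.
\begin{enumerate}
\item[(i)] For every $d\ge1$,
\[
\frac1{10}\min\Big\{m,\frac r{\ln(1+r)}\Big\}\le\frac m{\E\nu}\le\kappa(m,N,d)\le\min\Big\{m,\frac{4r}{\ln(1+r)}\Big\}.
\]
The lower bound $m/\E\nu$ holds even if \eqref{eq:cx} is required only for $\Psi=\|\cdot\|_\infty$.
\item[(ii)] We have $\kappa(m,N,1)=m/\E\nu$. If $d\ge2$, $N\ge64d^3$, and $\E\nu>d^2+2$, then
\[
\kappa(m,N,d)\le\frac m{\E\nu-d^2-2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Step 1 proves the lower bounds. For the upper bounds, we couple an LHS sample $L$ with an IID sample $Y$ so that
\begin{equation}\label{eq:goal}
\E[P_Y\mid P_L]=\rho P_L+(1-\rho)\lambda
\end{equation}
for some $\rho>0$. Then $\E[e_{\cI,m}\mid P_L]=\rho\,e_{\cL,N}$, and Jensen's inequality gives $\kappa(m,N,d)\le1/\rho$.

It is not enough to make the two samples share many points. The unshared points of $Y$ also depend on $L$, and their average law must be exactly $\lambda$. Step 2 arranges this in any dimension at the loss of a constant factor. Step 3 arranges it for $N\ge64d^3$ at an expected loss of at most $d^2+2$ shared points.

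\medskip\noindent\textbf{\underline{Step 1.}}
In problem \eqref{eq:mem}, $\E\|e_{\cL,N}\|_\infty\to\omega$ and $\E\|e_{\cI,m}\|_\infty\to\omega\,\E\nu/m$ as $G\to\infty$. Hence $\kappa(m,N,d)\ge m/\E\nu$.

Let $\ell_0=(2N/d)(2+\ln(1+r))$. For integers $\ell\ge\ell_0+1$, \eqref{eq:beta} gives
\[
\p{\nu\ge\ell}\le\binom m\ell\beta_{\ell,N}\le\Big(\frac{em}\ell\,e^{-d(\ell-1)/(2N)}\Big)^\ell\le\Big(\frac{er}4\cdot\frac1{e^2(1+r)}\Big)^\ell\le(4e)^{-\ell}.
\]
Summing over $\ell$ yields
\begin{equation}\label{eq:nu}
\E\nu\le\ell_0+2.
\end{equation}
For $r\ge1$, this gives $\E\nu/m\le2/m+8\ln(1+r)/r$, and hence the first inequality in (i). For $r<1$, that inequality follows from $\nu\le m$.

\medskip\noindent\textbf{\underline{Step 2.}}
Taking $Y^1=L^1$ and drawing the other points independently gives \eqref{eq:goal} with $\rho=1/m$. For the other upper bound in (i), let $m'=\lceil m/2\rceil$. We first couple only $m'$ IID points with $L$, using a mixture of two constructions.

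\emph{Greedy coupling.} Let $B_\ell$ be the set of points that collide with none of $L^1,\dots,L^\ell$. Its volume is $q_\ell=(1-\ell/N)^d$. Given $L^1,\dots,L^\ell$, the point $L^{\ell+1}$ has the uniform law $\lambda_{B_\ell}$ on $B_\ell$. Draw IID points $Z^1,\dots,Z^{m'}$ independently of $L$, and let $\ell_1=0$. If $Z^i\in B_{\ell_i}$, set $Y^i=L^{\ell_i+1}$ and $\ell_{i+1}=\ell_i+1$. Otherwise set $Y^i=Z^i$ and $\ell_{i+1}=\ell_i$.

Before step $i$, only $Z^1,\dots,Z^{i-1}$ and $L^1,\dots,L^{\ell_i}$ have been inspected. Given these, $Y^i$ has law $\lambda$, so the $Y^i$ are IID. Given $L$, the sequence $(\ell_i)$ is a Markov chain that moves up from $\ell$ with probability $q_\ell$, so it is independent of $L$. Given $L$ and $\ell_i=\ell$, the law of $Y^i$ is $\lambda+q_\ell(\delta_{L^{\ell+1}}-\lambda_{B_\ell})$, where $\delta_{L^{\ell+1}}$ is a point mass. Define
\[
\mu_\ell=\E[\lambda_{B_\ell}\mid P_L],\qquad w_\ell=\frac{q_\ell}{m'}\sum_{i=1}^{m'}\p{\ell_i=\ell},\qquad w=\sum_{\ell=0}^{m'-1}w_\ell=\frac{\E\ell_{m'+1}}{m'}\le1.
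\]
The points of $L$ are exchangeable. Therefore, given $P_L$, the mean empirical distribution of the $m'$ points is
\begin{equation}\label{eq:greedy}
\lambda+wP_L-\sum_\ell w_\ell\mu_\ell.
\end{equation}

\emph{Compensating couplings.} Fix $\ell\le m'-1$, and note that $\ell+m'\le N$. This time, draw the $m'$ IID points first. Independently for each $j$, choose $\pi_j$ uniformly among the permutations for which $\pi_j(1),\dots,\pi_j(\ell)$ avoid all strata occupied by these points in coordinate $j$. Form $L$ by \eqref{eq:lhs} with fresh offsets. By symmetry each $\pi_j$ is uniform, and different coordinates are independent. So $L$ is an LHS sample.

The number of admissible permutations depends only on the number of occupied strata. Hence, given $\pi_j$, the stratum of $Y^i_j$ is uniform on $\{\pi_j(\ell+1),\dots,\pi_j(N)\}$. It follows that $Y^i$ has law $\lambda_{B_\ell}$ given $L$, and law $\mu_\ell$ given $P_L$.

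\emph{Mixture.} Use the greedy coupling with probability $1/(1+w)$ and the $\ell$th compensating coupling with probability $w_\ell/(1+w)$. All these couplings have the same marginals. So the mixture has those marginals, and the choice of coupling is independent of $L$. The terms $\mu_\ell$ in \eqref{eq:greedy} cancel, leaving $(\lambda+wP_L)/(1+w)$. Appending $m-m'$ independent points gives \eqref{eq:goal} with
\[
\rho=\frac{m'}m\cdot\frac w{1+w}\ge\frac{\E\ell_{m'+1}}{2m}.
\]

Let $\theta=2d/N$ and $\bar\ell_i=\E\ell_i$. For $i\le m'$ we have $\ell_i\le N/2$, so $q_{\ell_i}\ge e^{-\theta\ell_i}$. Jensen's inequality gives $\bar\ell_{i+1}\ge\bar\ell_i+e^{-\theta\bar\ell_i}$, and hence $e^{\theta\bar\ell_{i+1}}\ge e^{\theta\bar\ell_i}+\theta$. Thus $\bar\ell_{m'+1}\ge\theta^{-1}\ln(1+\theta m')\ge\theta^{-1}\ln(1+r)$. We conclude that $\rho\ge\ln(1+r)/(4r)$, which completes the proof of (i).

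\medskip\noindent\textbf{\underline{Step 3.}}
By Lemma~\ref{lem:couple}, a labeling yields \eqref{eq:goal} with $\rho=\E|K|/m$ provided that, for every pattern $\sigma$,
\begin{equation}\label{eq:bal}
\E\,\#\{i\notin K:\text{ row $i$ of $J$ has pattern }\sigma\}=(m-\E|K|)\,\Pi(\sigma).
\end{equation}
For $d=1$ there is only one pattern. The labeling used for Theorem~\ref{thm:bias} then satisfies \eqref{eq:bal}, so $\kappa(m,N,1)=m/\E\nu$. From now on, let $d\ge2$ and $N\ge64d^3\ge512$.

\emph{A regularity event.} Let $\mathcal E$ be the event that at least $N/8$ symbols are absent from the first column of $C$, and that no symbol occurs more than $N/(16d)$ times in any column. The expected number of absent symbols is at least $N(1-1/N)^N\ge N/4$. By the bounded differences inequality, the first condition fails with probability at most $e^{-N/32}\le1/(2N)$.

Let $\ell=\lfloor N/(16d)\rfloor+1$, so that $\ell\ge N^{2/3}/4\ge16$. The second condition fails with probability at most $dN\binom m\ell N^{-\ell}\le dN/\ell!$. This is at most $1/(2N)$, because $dN^2\le N^{7/3}/4\le32\ell^{7/2}\le\ell!/2$. Hence $\mathbb P(\mathcal E^c)\le1/N$.

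\emph{Prescribed rows.} Take a largest collision-free set of rows. Remove from it each row that agrees with some other row of $C$ in two or more columns, and call the remainder $M$. The expected number of rows removed is at most $m^2\binom d2N^{-2}\le d^2/2$. Let $\zeta\le d^2/(2N)$ be the probability that a uniform vector in $[N]^d$ has a repeated entry. Put $c_0=\lceil\zeta m\rceil\le d^2/2+1$.

If $\mathcal E$ fails or $|M|<c_0$, take $K=\emptyset$ and independent uniform permutations $\psi_j$. Given $C$, every row then has pattern law $\Pi$.

Otherwise, let $K$ consist of $|M|-c_0$ rows of $M$. Round $\zeta(m-|K|)$ at random to an adjacent integer $c\le c_0$, preserving its mean. Choose $c$ rows of $M\setminus K$. For each of them, draw a pattern from $\Pi$ conditioned on there being a repeated entry. Label these $c$ rows according to their patterns, and label the rows of $K$ as constant rows, using disjoint sets of labels for different rows.

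There are enough labels, since $|K|+dc\le7N/8+d^3\le N$. As $M$ is collision-free, this defines each $\psi_j$ injectively on $|K|+c\le7N/8$ symbols.

\emph{Ordinary rows.} Call all remaining rows ordinary. We complete the $\psi_j$ so that no ordinary row has a repeated label. None has one so far, since such a row would agree with a row of $M$ in two columns.

Process the columns in turn. In column $j$ there are at least $N/8$ unlabeled symbols and equally many unused labels. Forbid a pair (symbol, label) if some ordinary row has that symbol in column $j$ and already has that label in another column. A symbol occurs in at most $N/(16d)$ rows, so it belongs to at most $N/16$ forbidden pairs. A label is attached to at most one symbol in each other column, so it also belongs to at most $N/16$ forbidden pairs. In the bipartite graph of allowed pairs, every vertex is therefore adjacent to at least half of the other side. Hall's theorem gives a perfect matching, which completes $\psi_j$.

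Given $C$, the expected number of rows outside $K$ with a specified pattern $\sigma$ that has a repeat is $\zeta(m-|K|)\Pi(\sigma)/\zeta=(m-|K|)\Pi(\sigma)$. The expected number with no repeat is $(m-|K|)(1-\zeta)$. So \eqref{eq:bal} holds conditionally on $C$ in both cases. Finally, $|K|\ge|M|-c_0-m\mathbf 1_{\mathcal E^c}$ always, and hence $\E|K|\ge\E\nu-d^2-2$. This proves (ii).
\end{proof}

For equal sample sizes, the constant can be evaluated.

\begin{cor}\label{cor:lim}
Let $\Omega=0.5671\ldots$ solve $\Omega=e^{-\Omega}$. As $N\to\infty$,
\[
\kappa(N,N,1)\to\frac e{e-1},\qquad \kappa(N,N,2)\to\frac1{2-2\Omega-\Omega^2}=1.838\ldots.
\]
If $d\to\infty$ and $d^3=o(N)$, then $\kappa(N,N,d)\sim d/(2\ln d)$. The same statements hold for the supremum of $\E\|e_{\cL,N}\|_\infty/\E\|e_{\cI,N}\|_\infty$ over problems satisfying \ASP.
\end{cor}

\begin{proof}
The supremum lies between $N/\E\nu$ and $\kappa(N,N,d)$. By Theorem~\ref{thm:cx}, it suffices to estimate $\E\nu$ and to observe that $d^2=o(\E\nu)$ in each case. For $d=1$, $\E\nu=N(1-(1-1/N)^N)$.

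For $d=2$, $\nu$ is the matching number of a bipartite graph on $N+N$ vertices with $N$ independent uniform edges. These graphs converge locally, in probability, to the Galton--Watson tree with Poisson$(1)$ offspring. For graphs with this local limit, the matching number divided by the number of vertices tends to $1-\Omega-\Omega^2/2$. This is Theorem 2 of \citet{BLS}, which extends the formula of \citet{KS}. Hence $\E\nu/N\to2-2\Omega-\Omega^2$.

Now let $d\to\infty$ with $d^3=o(N)$. Inequality \eqref{eq:nu} gives $\E\nu\le(2+o(1))N\ln d/d$. For the converse, fix $\epsilon\in(0,1)$, let $\ell=\lfloor2(1-\epsilon)N\ln d/d\rfloor$, and let $Z$ count the collision-free subsets of size $\ell$. Two such subsets with $i$ common points are both collision-free with probability $\beta_{\ell,N}^2/\beta_{i,N}$. For large $d$, \eqref{eq:beta} gives $1/\beta_{i,N}\le d^{(1-\epsilon/2)i}$ for all $i\le\ell$. Therefore
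\[
\frac{\E Z^2}{(\E Z)^2}\le\sum_{i=0}^\ell\binom\ell i\Big(\frac\ell N\Big)^id^{(1-\epsilon/2)i}\le\exp\big(2\ell\,d^{-\epsilon/2}\ln d\big),
\]
and so $\p{\nu\ge\ell}\ge e^{-o(\ell)}$.

On the other hand, $\nu$ is the size of a largest subset with a hereditary property, among independent points. Such a variable satisfies $\p{\nu\ge\E\nu+y}\le\exp(-y^2/(2\E\nu+2y/3))$ for $y>0$ \citep{BLM}. If $\E\nu\le(1-\epsilon)\ell$, this gives $\p{\nu\ge\ell}\le e^{-\epsilon^2\ell/2}$, a contradiction for large $d$. Since $\epsilon$ is arbitrary, $\E\nu\sim2N\ln d/d$.
\end{proof}

\section{Numerical Illustration and Further Analysis}\label{sec:num}

The figures in this section come from evaluating the bounds above; no simulation is involved. For their large monotone test problems, \citet{PSB} take $n_k$ to be the least multiple of four with
\[
n_k\ge2(c_p+2p\ln^2k)/\Delta h^2,\qquad p=0.191,\quad c_p=8.146,\quad\Delta h=0.1806.
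\]
Then $n_1=500$ and $n_k\le n_1(1+2p\ln^2k/c_p)+4$. Consequently, $n_T>\bar N$ implies
\[
\ln^2T\ge\frac{c_p}{2p}\Big(\frac{\bar N-4}{n_1}-1\Big).
\]

Take $\delta=0.01$ and $d=40$, the number of random parameters in their test problem 20TERM. Corollary~\ref{cor:stop} gives $\bar N=16{,}627$. When the candidates are optimal, the IID and AV procedures stop at the first iteration with probability at least $0.98$. The LHS procedure needs more than $10^{11}$ iterations, w.p.1. Their values of $h'$ are below $1/\sqrt2$, so the same lower bound holds for arbitrary independent candidates, except with probability less than $10^{-200}$.

AV admits a much stronger worst-case guarantee. An AV objective formed from $2m$ observations is the average of two IID objectives formed from $m$ observations each. By convexity, $\E\Psi(e_{\cA,2m})\le\E\Psi(e_{\cI,m})$, and in particular $b_{\cA,2m}\le b_{\cI,m}$. So Corollary~\ref{cor:up} holds for AV with $N_0=2m$ in every dimension, since the IID bias is nonincreasing in the sample size \citep{MMW}.

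\section{Conclusions and Future Work}\label{sec:con}

The results delimit how far the guarantees for LHS sequential procedures can be strengthened.
\begin{itemize}
\item Monotonicity does not keep the LHS stopping time close to that of IID or AV, even for two-stage linear programs with one random parameter.
\item A constant-factor guarantee on the bias, relative to $m\ge2$ IID observations, requires an LHS sample of size of order $dm^2$, and this order suffices.
\item A constant-factor guarantee on the uniform error requires an LHS sample of size of order $dm$, once $m$ is large compared with that factor. This order also suffices.
\end{itemize}

Two questions are left open. We do not know whether $\kappa(N,N,d)\sim N/\E\nu$ without the restriction $d^3=o(N)$. We also do not know whether the logarithmic gap between Theorem~\ref{thm:ex} and Corollary~\ref{cor:up} can be closed for fixed $\delta$.

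Finally, the example has more first-stage variables than observations, and its constraints are aligned with the strata. It does not suggest that LHS performs poorly on typical models. It does show that a proof of the bias reduction seen in practice must use more structure than monotonicity in $\xi$.

\begin{thebibliography}{99}\small

\bibitem[Agrawal et~al.(2012)]{ADSY}
S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye. Price of correlations in stochastic optimization. \emph{Operations Research}, 60:150--162, 2012.

\bibitem[Bayraksan and Morton(2006)]{BM06}
G.~Bayraksan and D.~P. Morton. Assessing solution quality in stochastic programs. \emph{Mathematical Programming}, 108:495--514, 2006.

\bibitem[Bayraksan and Morton(2011)]{BM11}
G.~Bayraksan and D.~P. Morton. A sequential sampling procedure for stochastic programming. \emph{Operations Research}, 59:898--913, 2011.

\bibitem[Bordenave et~al.(2013)]{BLS}
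C.~Bordenave, M.~Lelarge, and J.~Salez. Matchings on infinite graphs. \emph{Probability Theory and Related Fields}, 157:183--208, 2013. arXiv:1102.0712.

\bibitem[Boucheron et~al.(2000)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart. A sharp concentration inequality with applications. \emph{Random Structures \& Algorithms}, 16:277--292, 2000.

\bibitem[Doerr et~al.(2017)]{DDG}
B.~Doerr, C.~Doerr, and M.~Gnewuch. Probabilistic lower bounds for the discrepancy of Latin hypercube samples. arXiv:1707.08481, 2017.

\bibitem[Doerr and Gnewuch(2021)]{DG}
B.~Doerr and M.~Gnewuch. On negative dependence properties of Latin hypercube samples and scrambled nets. arXiv:2104.10799, 2021.

\bibitem[Drew and Homem-de-Mello(2012)]{DH}
S.~S. Drew and T.~Homem-de-Mello. Some large deviations results for Latin hypercube sampling. \emph{Methodology and Computing in Applied Probability}, 14:203--232, 2012.

\bibitem[Feldman(2016)]{Feldman}
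V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem[Freimer et~al.(2012)]{FLT}
M.~B. Freimer, J.~T. Linderoth, and D.~J. Thomas. The impact of sampling methods on bias and variance in stochastic linear programs. \emph{Computational Optimization and Applications}, 51:51--75, 2012.

\bibitem[Frieze(1990)]{Frieze}
A.~M. Frieze. On the independence number of random graphs. \emph{Discrete Mathematics}, 81:171--175, 1990.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Homem-de-Mello(2008)]{HdM}
T.~Homem-de-Mello. On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling. \emph{SIAM Journal on Optimization}, 19:524--551, 2008.

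\bibitem[Karp and Sipser(1981)]{KS}
R.~M. Karp and M.~Sipser. Maximum matchings in sparse random graphs. In \emph{22nd Annual Symposium on Foundations of Computer Science}, 364--375, 1981.

\bibitem[Linderoth et~al.(2006)]{LSW}
J.~Linderoth, A.~Shapiro, and S.~Wright. The empirical behavior of sampling methods for stochastic programming. \emph{Annals of Operations Research}, 142:215--241, 2006.

\bibitem[Mak et~al.(1999)]{MMW}
W.-K. Mak, D.~P. Morton, and R.~K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Operations Research Letters}, 24:47--56, 1999.

\bibitem[McKay et~al.(1979)]{MBC}
M.~D. McKay, R.~J. Beckman, and W.~J. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics}, 21:239--245, 1979.

\bibitem[Montgomery-Smith and Pruss(2001)]{MP}
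S.~J. Montgomery-Smith and A.~R. Pruss. A comparison inequality for sums of independent random variables. \emph{Journal of Mathematical Analysis and Applications}, 254:35--42, 2001. arXiv:math/9811124.

\bibitem[Owen(1997)]{Owen}
A.~B. Owen. Monte Carlo variance of scrambled net quadrature. \emph{SIAM Journal on Numerical Analysis}, 34:1884--1910, 1997.

\bibitem[Park et~al.(2020)]{PSB}
J.~Park, R.~Stockbridge, and G.~Bayraksan. Variance reduction for sequential sampling in stochastic programming. arXiv:2005.02458, 2020.

\end{thebibliography}

\end{document}
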